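# ON THE SMOOTHNESS NEEDED FOR ALMOST EVERYWHERE STABILITY OF LAGRANGE MULTIPLIERS UNDER SEMIALGEBRAIC CONE-CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study arbitrary $C^r$ families ($r\ge2$) of programs constrained by a closed convex semialgebraic cone with nonempty interior. We consider local minima where the Mangasarian-Fromovitz condition holds and the Hessian of the Lagrangian is positive on the critical cone for every multiplier. The variation of such minima and of their multipliers is bounded by a multiple of the variation in the parameter, at almost every parameter of every family, if and only if $r\ge 2\kappa-1$. Here $1/\kappa$ is the worst error bound exponent of a compact affine section of the dual cone. At or above this threshold the exceptional parameters lie on countably many hypersurfaces. Below it we find the exact Hölder order. For $q\times q$ semidefinite constraints ($q\ge2$) the threshold is $2^q-1$, and quadratic growth may replace the condition on the Hessian.

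AMS Subject Classification. Primary 90C31; secondary 90C22, 14P10.

*Key words.* cone-constraint, Lagrange multiplier, relative variation, error bound, semialgebraic set, perturbation analysis.

## 1. Introduction

Let $S\subset\mathbb R^m$ be a closed convex cone having interior points, and let $f$, $g$, $h$ map $\mathbb R^n\times\mathbb R^p$ into $\mathbb R$, $\mathbb R^m$, $\mathbb R^s$. We are concerned with the following family of problems, indexed by $\alpha\in\mathbb R^p$:

$$(P_\alpha)\qquad\begin{cases}\text{minimize } f(x,\alpha),\\ \text{subject to}\\ \quad -g(x,\alpha)\in S,\\ \quad h(x,\alpha)=0.\end{cases}$$

Write $\Lambda(x,\alpha)$ for the set of Lagrange multipliers of $(P_\alpha)$ at $x$. Let $\bar x$ be a local minimizer of $(P_\alpha)$, let $x_\beta$ be local minimizers of $(P_\beta)$ tending to $\bar x$ as $\beta\to\alpha$, and let $\lambda_\beta\in\Lambda(x_\beta,\beta)$. The basic estimates of perturbation analysis are

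$$\|x_\beta-\bar x\|=O(\|\beta-\alpha\|),\qquad \operatorname{dist}(\lambda_\beta,\Lambda(\bar x,\alpha))=O(\|\beta-\alpha\|).\tag{1}$$

For $S=\mathbb R^m_+$, S. M. Robinson [18] and J. F. Bonnans [3] obtained (1) from the Mangasarian-Fromovitz condition and a second-order condition imposed on every multiplier. Bonnans first shows the boundedness of the relative variation

$$\frac{\operatorname{dist}(\lambda_\beta,\Lambda(\bar x,\alpha))}{\|x_\beta-\bar x\|+\|\beta-\alpha\|}.\tag{2}$$

D. Hoa and D. V. Luu [9, Theorem 3.1] asserted that (2) stays bounded for every cone $S$, if the data are $C^2$ and the Mangasarian-Fromovitz condition holds. This is not correct: step (15) of their proof treats a limit of feasible directions of the dual cone as a feasible direction. It is known that (1) can fail for a strongly convex problem with a semidefinite constraint (Bonnans-Shapiro [4, Example 4.54]).

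Lipschitz estimates for nonpolyhedral cones have been obtained in three ways.

- One can add conditions on the multipliers at the given point, such as a strict constraint qualification or a linear error bound (see, e.g., [4], Ding-Sun-Zhang [6], Liu-Pan [13], Mordukhovich-Sarabi [14]).
- One can perturb the objective and all the constraints freely, so that degeneracy disappears for almost every perturbation (Spingarn-Rockafellar [19], Alizadeh-Haeberly-Overton [1], Drusvyatskiy-Ioffe-Lewis [7]).
- One can assume that $f$, $g$, $h$ are themselves semialgebraic, and use the generic Lipschitz continuity of semialgebraic set-valued mappings (Daniilidis-Pang [5]).

These results leave aside the setting of [9]. There the family is prescribed, its data are merely smooth, and degeneracy may be present at every parameter. We ask whether (1) nevertheless holds for most $\alpha$. For semialgebraic cones the answer depends on the number of derivatives of the data, and we determine that number. To our knowledge this has not been done before. The closest analogue we know is the smoothness threshold for absolute continuity of the roots of polynomials (Parusiński-Rainer [16]).

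In Section 2 we attach an exponent $\kappa=\kappa(S)$ to each semialgebraic cone. Section 3 constructs branches of approximate solutions along which the degeneracy does not change. In Section 4 we take $C^r$ data, $r\ge2$, and assume the Mangasarian-Fromovitz condition and the second-order condition for every multiplier. We prove that, for $\alpha$ outside countably many hypersurfaces, the first estimate in (1) holds and the second holds with the Hölder order

$$\theta(r,\kappa)=\min\Big\{1,\ \frac{r-1}{\kappa},\ \frac{r}{2\kappa-1}\Big\}.\tag{3}$$

Neither uniqueness of multipliers, nor strict complementarity, nor reducibility of the cone is required. We also give versions under growth conditions. Section 5 shows that whenever (3) is less than $1$, every larger order can fail on a set of positive measure. Thus, among semialgebraic cones, only the polyhedral ones satisfy the assertion of [9] even almost everywhere. For $q\times q$ matrix inequalities, $q\ge 2$, exactly $2^q-1$ derivatives are needed.

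## 2. Error Bounds for the Set of Lagrange Multipliers

From now on $S$ is semialgebraic and $f,g,h$ are of class $C^r$, where $r\ge2$ is real. For nonintegral $r$ this means that the derivatives of order $\lfloor r\rfloor$ are locally Hölder with exponent $r-\lfloor r\rfloor$. We use the standard properties of semialgebraic sets in [2]. The letter $C$ denotes constants which may change from line to line.

Put $G=(g,h)$ and $K=(-S)\times\{0\}$. The polar cone of $K$ is $K^\circ=S^*\times\mathbb R^s$, where $S^*$ is the dual cone of $S$. The tangent cone to $K$ at $y$ is denoted by $T_K(y)$.

A *jet* is a triple $j=(y,c,A)$, with $y\in\mathbb R^{m+s}$, $c\in\mathbb R^n$ and $A$ an $(m+s)\times n$ matrix. When $y\in K$, we set

$$\operatorname{res}_j(\lambda)=\|c+A^T\lambda\|+|\langle\lambda,y\rangle|^{1/2},\qquad \Lambda(j)=\{\lambda\in K^\circ:\operatorname{res}_j(\lambda)=0\}.$$

The jet of the data is $J=(G,f'_x,G'_x)$. Thus $\Lambda(x,\alpha)=\Lambda(J(x,\alpha))$ for $x$ in the feasible set $X(\alpha)$. A feasible point is *stationary* if this set is nonempty.

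**Definition 2.1.** A stationary point $\bar x$ of $(P_\alpha)$ is *regular* if it satisfies the Mangasarian-Fromovitz condition: at $(\bar x,\alpha)$ the derivative $h'_x$ is onto, and some $d$ satisfies $h'_xd=0$ and $g+g'_xd\in-\operatorname{int}S$.

We recall the standard consequences (see [17], [21], [4]). If $\bar x$ is regular and $J(\bar x,\alpha)=(y,c,A)$, then $A\mathbb R^n-T_K(y)=\mathbb R^{m+s}$. For $(x,\beta)$ near $(\bar x,\alpha)$, the multipliers are uniformly bounded, local minimizers are stationary, and

$$\operatorname{dist}(x,X(\beta))\le C\operatorname{dist}(G(x,\beta),K).\tag{4}$$

**Definition 2.2.** Let $k\ge1$ be rational. A stationary point with jet $j$ has an *error bound of order $k$* if, for some $N$,

$$\operatorname{dist}(\lambda,\Lambda(j))^k\le N\operatorname{res}_j(\lambda)\qquad(\forall\,\lambda\in K^\circ\text{ with }\operatorname{res}_j(\lambda)\le1).\tag{5}$$

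Call an affine subspace $L\subset\mathbb R^m$ *admissible* if $L\cap S^*$ is nonempty and compact. For such $L$ put

$$\psi_L(t)=\max\{\operatorname{dist}(\mu,L\cap S^*):\mu\in S^*,\ \operatorname{dist}(\mu,L)\le t\}.$$

No nonzero vector of $S^*$ is parallel to $L$. Hence the maximum is taken over a compact set, and $\psi_L(t)\to0$ as $t\downarrow0$.

**Definition 2.3.** $\kappa(S)$ is the infimum of the numbers $k\ge1$ such that $\psi_L(t)=O(t^{1/k})$ as $t\downarrow0$ for every admissible $L$.

**Lemma 2.1.** *The number $\kappa=\kappa(S)$ has the following properties.*

(i) *It is finite and rational, and the infimum is attained. If $\kappa>1$, there are an admissible $L$ and $c_0>0$ with $\psi_L(t)\ge c_0t^{1/\kappa}$ for all small $t$.*

(ii) *If $S$ is polyhedral, then $\kappa=1$. Otherwise $\kappa\ge2$.*

(iii) *Every regular stationary point has an error bound of order $\kappa$.*

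**Proof.** (i) The functions $\psi_L$ form a semialgebraic family. So each satisfies a nontrivial polynomial equation $P(t,\psi_L(t))=0$ whose degree is bounded independently of $L$. By Puiseux expansion, either $\psi_L$ vanishes near $0$, or it is asymptotic to a positive multiple of $t^\gamma$ with $\gamma>0$. In the second case two monomials of $P$ have the same order along the graph of $\psi_L$. This leaves finitely many rational values for $\gamma$, and (i) follows.

(ii) The first statement is Hoffman's theorem [10]. Suppose $S$ is not polyhedral. Then a compact base of $S^*$ is not a polytope. By Klee [12], a compact convex set all of whose plane sections are polygons is a polytope. So the base has a plane section which is not a polygon. Being semialgebraic, the boundary of this section contains a smooth arc of nonzero curvature. A tangent line $L$ to this arc meets $S^*$ in one point, and the points of the arc give $\psi_L(t)\ge c_0t^{1/2}$.

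(iii) Let $j=(y,c,A)$ be the jet at the point, and write $\lambda=(\mu,\mu')\in S^*\times\mathbb R^s$. Let $\Pi$ be the orthogonal projector onto $\ker h'_x$, and put

$$L=\{\mu:\Pi(c+(g'_x)^T\mu)=0,\ \langle\mu,g\rangle=0\}.$$

Then $L\cap S^*$ is the projection of $\Lambda(j)$, so $L$ is admissible. If $t=\operatorname{res}_j(\lambda)\le1$, then $\operatorname{dist}(\mu,L)\le Ct$. Hence there is $(\bar\mu,\bar\mu')\in\Lambda(j)$ with $\|\mu-\bar\mu\|\le Ct^{1/\kappa}$. Moreover,

$$\|(h'_x)^T(\mu'-\bar\mu')\|\le t+C\|\mu-\bar\mu\|,$$

and $(h'_x)^T$ is injective. This gives (5). ∎

**Example 2.1.** Let $S=S^*=\mathbb S^q_+$ be the cone of positive semidefinite matrices of order $q\ge2$. Let $L$ be admissible, and let $\rho$ be the largest rank of a matrix in $L\cap\mathbb S^q_+$. Sturm's theorem ([20]; see also [8, Theorem 4.5.1]) gives $\psi_L(t)=O(t^{1/2^d})$, where $d$ is the least number of steps of facial reduction. Each step lowers the rank of the face, so $d\le q-\rho$. If $\rho=0$, then $L$ is a linear subspace and $\psi_L(t)=O(t)$ by homogeneity. Thus $\kappa\le2^{q-1}$.

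For the reverse inequality we use a variant of Sturm's example. Let $e_1,\dots,e_q$ be the standard basis of $\mathbb R^q$, let $c=e_1$, and define $A$ by

$$A^TY=-(Y_{11},\ Y_{22}-Y_{13},\ \dots,\ Y_{q-1,q-1}-Y_{1q},\ Y_{qq}).$$

Reading the equations $c+A^TY=0$ from last to first, we see that $e_1e_1^T$ is their only positive semidefinite solution. Put $Y(\tau)=vv^T$, where $v=(1,\tau,\tau^2,\tau^4,\dots,\tau^{2^{q-2}})$ and $\tau\ge0$. Then

$$c+\tau^{2^{q-1}}e_q+A^TY(\tau)=0,\qquad \|Y(\tau)-e_1e_1^T\|\ge\tau.\tag{6}$$

Therefore $\kappa(\mathbb S^q_+)=2^{q-1}$.

In general $\Lambda(j)$ obeys only a Hölder estimate in $j$. Along suitable submanifolds it behaves better.

**Lemma 2.2.** *Let $\Omega$ be a semialgebraic set of jets with $y\in K$, on which the sets $\Lambda(j)$ are nonempty and uniformly bounded. Then $\Omega$ is a finite union of $C^\infty$ submanifolds $\Sigma$, called strata, such that*

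(a) *$\Lambda$ is locally Lipschitz on $\Sigma$ in the Hausdorff distance;*

(b) *the mapping $j\mapsto y$ has constant rank on $\Sigma$.*

**Proof.** We use the theorem of Daniilidis-Pang [5]: a closed-valued semialgebraic set-valued mapping on a semialgebraic set is strictly continuous, relative to that set, outside a subset of smaller dimension. For nonempty, uniformly bounded values, strict continuity is local Lipschitz continuity in the Hausdorff distance.

Decompose $\Omega$ into finitely many connected semialgebraic analytic manifolds. On each of them, (a) and (b) hold after removal of a relatively closed semialgebraic subset of smaller dimension. Induction on the dimension, applied to the removed sets, completes the proof. ∎

## 3. Perturbation of a Degenerate Solution

Let $\bar x$ be a regular stationary point of $(P_\alpha)$ with jet $(y,c,A)$. For any $\lambda\in\mathbb R^{m+s}$, let $H_\lambda$ be the Hessian in $x$ of $f+\langle\lambda,G\rangle$ at $(\bar x,\alpha)$.

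**Definition 3.1.** The point $\bar x$ satisfies the *second-order condition* if

$$d^TH_\lambda d>0\qquad(\forall\,\lambda\in\Lambda(\bar x,\alpha),\ \forall\,d\ne0\text{ with }Ad\in T_K(y),\ \langle c,d\rangle\le0).\tag{7}$$

It has *growth of order* $\nu$, an integer $\nu\ge2$, if for some $\gamma>0$ and some closed ball $B$ centered at $\bar x$,

$$f(x,\alpha)\ge f(\bar x,\alpha)+\gamma\|x-\bar x\|^\nu\qquad(\forall\,x\in X(\alpha)\cap B).\tag{8}$$

For $\nu=2$ we speak of *quadratic growth*.

When $g(\bar x,\alpha)=0$, condition (7) is condition (32) of [9]. It is well known that (7) implies quadratic growth [4, Chapter 3]. Under (8), it follows from (4) and compactness that the minimizers of $f(\cdot,\beta)$ on $X(\beta)\cap B$ exist for $\beta$ near $\alpha$ and tend to $\bar x$. We call them the *minimizers of $(P_\beta)$ on $B$*.

The next lemma is a form of the second-order necessary condition (see Kawasaki [11] and [4, Theorem 3.45]).

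**Lemma 3.1.** *Let $\bar x$ be regular with quadratic growth. Suppose that $d\ne0$, $\langle c,d\rangle=0$, and $K$ contains an arc $y(t)=y+tAd+\frac12t^2w+o(t^2)$, $t\ge0$. Then $d^TH_\lambda d>\langle\lambda,w\rangle$ for some $\lambda\in\Lambda(\bar x,\alpha)$.*

**Proof.** Put $v=G''_{xx}(d,d)-w$, and take any $z$ with $u=Az+v\in T_K(y)$. At $x(t)=\bar x+td+\frac12t^2z$ we have

$$G(x(t),\alpha)=y(t)+\tfrac12t^2u+o(t^2).$$

The distance from this point to $K$ is $o(t^2)$. Indeed, if $u=\tau(y_1-y)$ with $y_1\in K$ and $\tau\ge0$, compare it with $y(t)+\frac12t^2\tau(y_1-y(t))\in K$; and such $u$ are dense in $T_K(y)$. Now (4) and (8) give

$$\langle c,z\rangle+f''_{xx}(d,d)\ge2\gamma\|d\|^2.$$

Since $A\mathbb R^n-T_K(y)=\mathbb R^{m+s}$, conic duality shows that the infimum of $\langle c,z\rangle$ over these $z$ equals the maximum of $\langle\lambda,v\rangle$ over $\Lambda(\bar x,\alpha)$. The assertion follows. ∎

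**Lemma 3.2.** *Let $\bar x$ be regular with quadratic growth, and let $\bar j=J(\bar x,\alpha)$ lie in a stratum $\Sigma$ as in Lemma 2.2. Then*

$$J'_x(\bar x,\alpha)d\notin T_{\bar j}\Sigma\qquad(\forall\,d\ne0).\tag{9}$$

**Proof.** Suppose not. Then $\Sigma$ contains a smooth curve $j(t)=(y(t),c(t),A(t))$, defined for $t$ near $0$, with $j(0)=\bar j$ and $j'(0)=J'_xd$, where $d\ne0$. In particular $y'(0)=Ad$. Put $w=y''(0)$.

Fix $\lambda\in\Lambda(\bar j)$. By (a), there are $\lambda(t)\in\Lambda(j(t))$ with $\lambda(t)-\lambda=O(|t|)$. The function $\tau\mapsto\langle\lambda(t),y(\tau)\rangle$ is nonpositive and vanishes at $\tau=t$. So we have

$$\langle\lambda(t),y'(t)\rangle=0,\qquad c(t)+A(t)^T\lambda(t)=0.$$

At $t=0$ these give $\langle c,d\rangle=0$. Let $\eta$ be a cluster point of $(\lambda(t)-\lambda)/t$ as $t\to0$. Taking difference quotients in the two identities, we get

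$$\langle\eta,Ad\rangle+\langle\lambda,w\rangle=0,\qquad H_\lambda d+A^T\eta=0.$$

Hence $d^TH_\lambda d=\langle\lambda,w\rangle$ for every $\lambda\in\Lambda(\bar j)$. This contradicts Lemma 3.1. ∎

**Definition 3.2.** A subset of $\mathbb R^p$ is *thin* if it lies in a countable union of $C^1$ hypersurfaces.

Thin sets have measure zero, and for $p=1$ they are countable. Below we write $\delta=\|\beta-\alpha\|$. The following observation goes back to Morse [15].

**Lemma 3.3.** *Let $\phi$ be a $C^\sigma$ mapping on an open subset of $\mathbb R^p$, $\sigma\ge1$. At every zero $\alpha$ of $\phi$ outside a thin set, $\phi'(\alpha)=0$ and $\phi(\beta)=O(\delta^\sigma)$.*

**Proof.** Suppose that at a zero $\alpha$ some derivative of order at most $\lfloor\sigma\rfloor$ is nonzero, and let $i\ge1$ be the lowest such order. Then some partial derivative of order $i-1$ of a component of $\phi$ vanishes at $\alpha$ and has nonzero gradient there. These conditions describe finitely many $C^1$ hypersurfaces. At all other zeros Taylor's formula applies. ∎

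The true solutions of $(P_\beta)$ may have jets outside $\Sigma$ for $\beta$ arbitrarily near $\alpha$. We shall compare them with approximate solutions attached to jets in $\Sigma$. Although $J$ is only $C^{r-1}$, the constraint can be matched to order $r$. This extra order is needed for the exact threshold.

**Proposition 3.1.** *For each stratum $\Sigma$ there is a thin set $\mathcal N_\Sigma$ with the following property. Let $\alpha\notin\mathcal N_\Sigma$, let $J(\bar x,\alpha)\in\Sigma$, and let (9) hold. Then, for $\beta$ near $\alpha$, there are a $C^1$ mapping $\xi(\beta)$ with $\xi(\alpha)=\bar x$ and jets $\hat j(\beta)=(\hat y,\hat c,\hat A)\in\Sigma$ such that*

$$a=\|J(\xi(\beta),\beta)-\hat j(\beta)\|,\qquad b=\|G(\xi(\beta),\beta)-\hat y\|$$

*satisfy*

$$a=O(\delta^{r-1}),\quad a=o(\delta),\qquad b=O(\delta^r),\quad b=o(\delta^2).\tag{10}$$

**Proof.** Let $Z$ be the set of pairs $(x,\alpha)$ at which $J\in\Sigma$ and (9) holds. It suffices to cover $Z$ by countably many pieces and to find a thin set for each. By Lindelöf's theorem we may therefore localize freely.

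Locally $\Sigma$ is the zero set of a smooth submersion $\vartheta$. By (b) and the constant rank theorem, $j\mapsto y$ maps this part of $\Sigma$ submersively onto a manifold $M$, which is the zero set of a smooth submersion $\chi$. The mappings

$$\Theta=\vartheta\circ J\in C^{r-1},\qquad\Gamma=\chi\circ G\in C^r$$

vanish on the corresponding part of $Z$. Split this part according to the rank $\rho$ of $\Gamma'_x$, and localize around a point of one of the resulting sets. Call the piece so obtained $Z'$, and let $E$ be its projection on $\mathbb R^p$.

By (9), $\Theta'_x$ is injective. Applying the implicit function theorem to $n$ components of $\Theta$, we find that $Z'$ lies on the graph of a $C^{r-1}$ mapping $x=\xi_0(\beta)$.

Next choose $\rho$ components of $\Gamma$ with independent gradients in $x$. For a suitable splitting $x=(x_1,x_2)$, their common zero set is a graph $x_1=F(x_2,\beta)$ with $F\in C^r$. Put

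$$\widetilde\Gamma(x_2,\beta)=\Gamma(F(x_2,\beta),x_2,\beta).$$

At points of $Z'$, the gradients in $x$ of all components of $\Gamma$ are combinations of the chosen ones. Hence $\widetilde\Gamma'_{x_2}=0$ at these points.

Let $\zeta$ be the $x_2$-part of $\xi_0$, and define

$$\xi(\beta)=(F(\zeta(\beta),\beta),\zeta(\beta)).$$

Then $\xi\in C^{r-1}$ and $\xi=\xi_0$ on $E$. The mapping $\Theta(\xi(\beta),\beta)$ is $C^{r-1}$ and vanishes on $E$. By Lemma 3.3 it is $O(\delta^{r-1})$ and $o(\delta)$ at each $\alpha\in E$ outside a thin set.

Now consider $\phi(\beta)=\Gamma(\xi(\beta),\beta)=\widetilde\Gamma(\zeta(\beta),\beta)$. We have

$$\phi'=U\zeta'+V,\qquad U(\beta)=\widetilde\Gamma'_{x_2}(\zeta(\beta),\beta),\quad V(\beta)=\widetilde\Gamma'_\beta(\zeta(\beta),\beta).$$

Both $U$ and $V$ are $C^{r-1}$. On $E$ we have $U=0$ and $\phi=0$. By Lemma 3.3, $\phi'$ vanishes on $E$ outside a thin set, and so does $V$. Applying that lemma to $U$ and $V$, we find that both are $O(\delta^{r-1})$ and $o(\delta)$ at each $\alpha\in E$ outside a thin set. Since $\zeta'$ is locally bounded, the same is true of $\phi'$. Integration along the segment from $\alpha$ to $\beta$ gives $\phi(\beta)=O(\delta^r)$ and $\phi(\beta)=o(\delta^2)$.

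Finally, choose $\hat y\in M$ within $C\|\phi(\beta)\|$ of $G(\xi(\beta),\beta)$, and $j_1\in\Sigma$ within $C\|\Theta(\xi(\beta),\beta)\|$ of $J(\xi(\beta),\beta)$. The first component of $j_1$ differs from $\hat y$ by at most the sum of these two bounds. Since $\Sigma\to M$ is a submersion, there is $\hat j\in\Sigma$ with first component $\hat y$ whose distance from $j_1$ is at most a constant times that sum. This proves (10). ∎

## 4. Stability of Solutions and Lagrange Multipliers

We can now prove the main estimate. One exceptional set serves for all the stationary points of the family.

**Theorem 4.1.** *Assume that $S$ is semialgebraic and $f,g,h$ are of class $C^r$, $r\ge2$. There is a thin set $\mathcal N\subset\mathbb R^p$ with the following property. Let $\alpha\notin\mathcal N$, and let $\bar x$ be a regular stationary point of $(P_\alpha)$ with an error bound of order $k$. (One may always take $k=\kappa(S)$.)*

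(i) *Suppose that (7) holds, and put $\theta=\theta(r,k)$ as in (3). Then there are a closed ball $B$ centered at $\bar x$ and a matrix $D$ such that, as $\beta\to\alpha$,*

$$x=\bar x+D(\beta-\alpha)+o(\|\beta-\alpha\|),\qquad\operatorname{dist}(\lambda,\Lambda(\bar x,\alpha))=O(\|\beta-\alpha\|^\theta),\tag{11}$$

*uniformly over all stationary points $x\in B$ of $(P_\beta)$ and all $\lambda\in\Lambda(x,\beta)$.*

(ii) *Suppose only that $\bar x$ has quadratic growth on a ball $B$. Then (11) holds for some $D$ with $\theta=\min\{1,r/(2k)\}$, uniformly over the minimizers $x$ of $(P_\beta)$ on $B$ and all $\lambda\in\Lambda(x,\beta)$.*

**Proof.** *Step 1: the exceptional set.* Let $N$ be a positive integer and $k\ge1$ a rational number. Let $Q_0:\mathbb R^n\to\mathbb R$ and $Q_1:\mathbb R^n\to\mathbb R^{m+s}$ be homogeneous quadratic mappings with rational coefficients. Consider the jets $j=(y,c,A)$ such that $y\in K$, the set $\Lambda(j)$ is nonempty and lies in the ball of radius $N$, and (5) holds. Let $\Omega_1$ consist of those which satisfy

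$$Q_0(d)+\langle\lambda,Q_1(d)\rangle+N\|d\|\big[\operatorname{dist}(Ad,T_K(y))+\max\{\langle c,d\rangle,0\}\big]\ge\frac{\|d\|^2}N\tag{12}$$

for all $d$ and all $\lambda\in\Lambda(j)$. Let $\Omega_2$ consist of those which satisfy

$$\langle c,d\rangle+Q_0(d)+N\operatorname{dist}(y+Ad+Q_1(d),K)\ge\frac{\|d\|^2}N\qquad(\|d\|\le1/N).\tag{13}$$

As $N,k,Q_0,Q_1$ vary, we obtain countably many semialgebraic sets. Decompose each by Lemma 2.2, and let $\mathcal N$ be the union of the sets $\mathcal N_\Sigma$ over all the strata. It is thin.

*Step 2: choice of a stratum.* Let $\alpha$ and $\bar x$ be as in the theorem, and put $\bar j=J(\bar x,\alpha)$. Set

$$\bar Q_0(d)=\tfrac12f''_{xx}(\bar x,\alpha)(d,d),\qquad\bar Q_1(d)=\tfrac12G''_{xx}(\bar x,\alpha)(d,d).$$

We claim that for all large $N$ the jet $\bar j$ satisfies (12) in case (i), and (13) in case (ii), with $\bar Q_i$ in place of $Q_i$ and with right side $2\|d\|^2/N$.

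In case (i), this follows from (7) and the compactness of the unit sphere and of $\Lambda(\bar j)$. In case (ii), the Lipschitz function $f(x,\alpha)-\gamma\|x-\bar x\|^2$ has a local minimum on $X(\alpha)$ at $\bar x$. So (4) gives, for some $N_0$ and all $x$ near $\bar x$,

$$f(x,\alpha)-f(\bar x,\alpha)+N_0\operatorname{dist}(G(x,\alpha),K)\ge\gamma\|x-\bar x\|^2.$$

Taylor's formula then yields the claim.

Fix such an $N$, large enough also for (5) and for the bound on $\Lambda(\bar j)$. Choose rational $Q_0,Q_1$ with

$$|Q_0(d)-\bar Q_0(d)|+N\|Q_1(d)-\bar Q_1(d)\|\le\frac{\|d\|^2}{2N}.$$

Then $\bar j$ belongs to a stratum $\Sigma$ of the corresponding $\Omega_1$ or $\Omega_2$. Moreover,

$(*)$ every jet of $\Sigma$ satisfies (12), respectively (13), with $\bar Q_i$ in place of $Q_i$ and with right side $\|d\|^2/(2N)$.

*Step 3: expansions.* Quadratic growth holds in both cases. So Lemma 3.2 and Proposition 3.1 provide $\xi=\xi(\beta)$ and $\hat j=(\hat y,\hat c,\hat A)\in\Sigma$ satisfying (10). Note that $b\le a$. We take $D=\xi'(\alpha)$.

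Let $x$ be a stationary point of $(P_\beta)$ near $\bar x$, and let $\lambda\in\Lambda(x,\beta)$. These multipliers are uniformly bounded. Let $\hat\lambda$ be the point of $\Lambda(\hat j)$ nearest to $\lambda$, and put

$$d=x-\xi,\qquad t=\|d\|,\qquad e=\|\lambda-\hat\lambda\|,\qquad z=G(x,\beta)-\hat y.$$

Since $\hat j-\bar j=O(\delta)$, property (a) of $\Sigma$ gives

$$\operatorname{dist}(\lambda,\Lambda(\bar x,\alpha))\le e+C\delta.\tag{14}$$

It remains to estimate $e$ and to show that $t=o(\delta)$.

As $(x,\beta)\to(\bar x,\alpha)$, we expand $f$, $G$ and the equation $f'_x+(G'_x)^T\lambda=0$ around $\xi$. This gives

$$f(x,\beta)-f(\xi,\beta)=\langle\hat c,d\rangle+\bar Q_0(d)+o(t^2)+O(at),\tag{15}$$

$$z=\hat Ad+\bar Q_1(d)+o(t^2)+O(at+b),\tag{16}$$

$$\hat A^T(\lambda-\hat\lambda)=\hat c+\hat A^T\lambda=-H_\lambda d+o(t)+O(a).\tag{17}$$

Both $G(x,\beta)$ and $\hat y$ lie in $K$. Complementarity therefore yields

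$$\langle\lambda,z\rangle=|\langle\lambda,\hat y\rangle|\ge0,\qquad\langle\hat\lambda,z\rangle\le0.\tag{18}$$

From (16) and (17) we also obtain

$$\langle\hat c,d\rangle+\langle\lambda,z\rangle=O(t^2+at+b).\tag{19}$$

By (16)-(18), $\operatorname{res}_{\hat j}(\lambda)\to0$. Thus (5) applies at $\hat j$, and

$$e^k\le C\big(t+a+\langle\lambda,z\rangle^{1/2}\big).\tag{20}$$

In particular $e\to0$.

*Step 4: proof of* (i). Using (18), then (16), (17) and $e\to0$, we get

$$\langle\lambda,z\rangle\le\langle\lambda-\hat\lambda,z\rangle=-d^TH_{\hat\lambda}d+o(t^2)+O(at+eb).\tag{21}$$

Since $z\in T_K(\hat y)$, relation (16) gives $\operatorname{dist}(\hat Ad,T_K(\hat y))=O(t^2+at+b)$. By (18) and (19), the positive part of $\langle\hat c,d\rangle$ has the same bound. Applying $(*)$ to $\hat j$ and $\hat\lambda$, and recalling that $b\le a$, we find

$$d^TH_{\hat\lambda}d\ge t^2/N-o(t^2)-O(at).$$

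Substitute this in (21). If $B$ is small and $\beta$ is near $\alpha$, the terms $o(t^2)$ can be absorbed, so that

$$t^2+\langle\lambda,z\rangle\le C(at+eb).$$

Consequently

$$t+\langle\lambda,z\rangle^{1/2}\le C\big(a+\sqrt{eb}\big).$$

By (10), $t=o(\delta)$. By (20), $e^k\le C(a+\sqrt{eb})$, so either $e^k\le Ca$ or $e^{2k-1}\le Cb$. Therefore

$$e=O\big(\delta^{(r-1)/k}+\delta^{r/(2k-1)}\big).$$

Together with (14), this proves (i).

*Step 5: proof of* (ii). Let $x$ be a minimizer of $(P_\beta)$ on $B$, so that $x\to\bar x$. By (4), there is a feasible point within $Cb$ of $\xi$. This gives the upper bound, and $(*)$, (15), (16) give the lower bound, in

$$\frac{t^2}{2N}-o(t^2)-O(at+b)\le f(x,\beta)-f(\xi,\beta)\le Cb.$$

Hence $t\le C(a+\sqrt b)=o(\delta)$ and $|f(x,\beta)-f(\xi,\beta)|\le C(a^2+b)$. From (15) and (19) we deduce $\langle\lambda,z\rangle\le C(a^2+b)$. Since $r-1\ge r/2$, inequality (20) becomes

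$$e^k\le C(a+\sqrt b)=O(\delta^{r/2}).$$

In view of (14), the theorem is proved. ∎

For infinitely differentiable data, growth of any finite order is enough.

**Theorem 4.2.** *Assume that $S$ is semialgebraic and $f,g,h$ are of class $C^\infty$. Then for almost every $\alpha$ the following is true. At each regular stationary point of $(P_\alpha)$ with growth of some finite order on a ball $B$, relation (11) holds with $\theta=1$ for the minimizers of $(P_\beta)$ on $B$ and their multipliers.*

**Proof.** Fix the order $\nu$. Let $J^\nu(x,\alpha)$ be the pair of Taylor polynomials of degree $\nu$ in $d$ of $f(x+d,\alpha)-f(x,\alpha)$ and $G(x+d,\alpha)$.

For an integer $N$, consider the pairs of polynomials $(P_0,P_1)$ of this form with two properties. First, their first-order part $j$ has $y\in K$, has $\Lambda(j)$ nonempty and bounded by $N$, and satisfies (5) with $k=\kappa$. Second,

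$$P_0(d)+N\operatorname{dist}(P_1(d),K)\ge\|d\|^\nu/N\qquad(\|d\|\le1/N).\tag{22}$$

As in Step 2, $J^\nu$ belongs to one of these semialgebraic sets at every point under consideration. As in Lemma 2.2, divide each set into strata on which $\Lambda$ is locally Lipschitz. Let $\vartheta$ be a local defining submersion of a stratum $\Sigma$, and put $\Theta=\vartheta\circ J^\nu$. Countably many such $\Theta$ suffice.

Let $M$ be a smooth submanifold of the domain of $\Theta$. By the proof of Lemma 3.3, the zeros at which $\Theta|_M$ does not vanish to infinite order lie on countably many smooth hypersurfaces of $M$. Start with the whole domain and repeat on these hypersurfaces. We obtain countably many manifolds such that, at each zero of $\Theta$, its restriction to one of them vanishes to infinite order. Discard the critical values of the projections of these manifolds on $\mathbb R^p$. By Sard's theorem they form a null set.

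For any remaining $\alpha$, the relevant projection has a smooth local section $(\xi(\beta),\beta)$ through $(\bar x,\alpha)$. So $J^\nu(\xi(\beta),\beta)$ lies within a distance $a$ of a point of $\Sigma$, where $a=O(\delta^i)$ for every $i$. Let $\hat j$ be the first-order part of that point, and define $t$ and $e$ as in Step 3.

By (4), $f(x,\beta)-f(\xi,\beta)\le Ca$. Then (22) and Taylor's formula give $t^\nu/N\le C(a+t^{\nu+1})$. Also $e^\kappa\le C(t+a)^{1/2}$ by (5). Thus $t$ and $e$ are $O(\delta^i)$ for every $i$, and (14) completes the proof. ∎

## 5. Sharpness of the Smoothness Assumption

We now show that (3) cannot be improved for any cone, even for strongly convex problems with one parameter. The two nontrivial terms in (3) come from perturbing the constraint and from perturbing the objective. The first construction repeats the mechanism of [4, Example 4.54] in the gaps of a Cantor set.

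**Theorem 5.1.** *Let $S$ be semialgebraic, let $r\ge2$, and suppose that $\theta=\theta(r,\kappa(S))<1$. Let $0<\varepsilon<1$. Then there are a $C^r$ family with $p=1$ and no equality constraints, and a compact set $E\subset[0,1]$ of measure greater than $1-\varepsilon$, such that:*

(i) *for every $\alpha$, the function $f(\cdot,\alpha)$ is strongly convex, $g(\cdot,\alpha)$ is affine, and the unique minimizer $x_\alpha$ is regular and satisfies (7);*

(ii) *for every $\alpha\in E$ there are $\beta_i\to\alpha$ and $\lambda_i\in\Lambda(x_{\beta_i},\beta_i)$ along which the relative variation (2) tends to infinity, and*

$$\frac{\operatorname{dist}(\lambda_i,\Lambda(x_\alpha,\alpha))}{|\beta_i-\alpha|^{\theta'}}\to\infty\qquad(\forall\,\theta'>\theta).$$

**Proof.** Since $\theta<1$, we have $\kappa>1$. Take $L$ and $c_0$ from Lemma 2.1(i), and put $\Lambda_0=L\cap S^*$. Choose $A$ and $c$ with $\|c+A^T\mu\|=\operatorname{dist}(\mu,L)$ for all $\mu$. For small $t>0$ there is $\mu(t)\in S^*$ such that

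$$\|c+A^T\mu(t)\|\le t,\qquad\operatorname{dist}(\mu(t),\Lambda_0)\ge c_0t^{1/\kappa}.\tag{23}$$

Since $\ker A^T\cap S^*=\{0\}$, separation gives a vector $d$ with $Ad\in-\operatorname{int}S$. So every constraint $-(Ax+w)\in S$ has a Slater point, and hence satisfies the Mangasarian-Fromovitz condition at every feasible point. The problem

$$\text{minimize }\ \langle c,x\rangle+\tfrac12\|x\|^2\quad\text{subject to }\ -Ax\in S\tag{24}$$

has the minimizer $0$ and the multiplier set $\Lambda_0$.

Construct $E$ from $[0,1]$ by removing, at step $i\ge1$, the central open interval of length $\ell_i=\varepsilon2^{-i}i^{-2}$ from each of the $2^{i-1}$ remaining intervals. The total length removed is less than $\varepsilon$. For each $\alpha\in E$ and each $i$, some gap of step $i$ has a midpoint $\beta_i$ with $0<|\beta_i-\alpha|\le2^{-i}$.

Our families coincide with (24) on $E$. In each gap of step $i\ge i_0$, with $i_0$ large, we add to the data a bump of the form $i^{-1}\ell_i^r\Phi_i(\cdot/\ell_i)$, translated to the midpoint. The $\Phi_i$ are supported in the ball of radius $1/4$, and their derivatives of each order are bounded uniformly in $i$. The sum is $C^r$. Indeed, the supports are disjoint, the derivatives of order at most $\lfloor r\rfloor$ tend uniformly to zero, and for nonintegral $r$ the Hölder seminorms of the highest derivatives are uniformly bounded.

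We shall arrange that

$$\|x_{\beta_i}\|=O(2^{-i}),\qquad\operatorname{dist}(\lambda_i,\Lambda_0)\ge2^{-i(\theta+o(1))},\tag{25}$$

which implies (ii).

*Case 1: $\theta=r/(2\kappa-1)$.* Put $\varepsilon_i=\ell_i^r/i$, and define $t_i$ by $t_i^{2-1/\kappa}=c_0\varepsilon_i$. Let $\bar\mu_i$ be the projection of $\mu(t_i)$ on $\Lambda_0$, and let $u_i$ be the unit vector in the direction of $\mu(t_i)-\bar\mu_i$. Keep the objective of (24). Take $g(x,\alpha)=Ax+w(\alpha)$, where $w$ is a sum of bumps with value $\varepsilon_iu_i$ at the midpoints of step $i$. Then (i) holds.

By duality, the multipliers at $\beta_i$ are the maximizers over $S^*$ of

$$\Psi(\mu)=\varepsilon_i\langle u_i,\mu-\bar\mu_i\rangle-\tfrac12\|c+A^T\mu\|^2,$$

and $x_{\beta_i}=-(c+A^T\lambda_i)$ for any maximizer $\lambda_i$. Since $u_i$ is normal to $\Lambda_0$ at $\bar\mu_i$, we have $\langle u_i,\mu-\bar\mu_i\rangle\le\operatorname{dist}(\mu,\Lambda_0)$ for all $\mu$. Hence, by (23),

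$$\varepsilon_i\operatorname{dist}(\lambda_i,\Lambda_0)-\tfrac12\|x_{\beta_i}\|^2\ge\Psi(\mu(t_i))\ge\varepsilon_ic_0t_i^{1/\kappa}-\tfrac12t_i^2=\tfrac12\varepsilon_ic_0t_i^{1/\kappa}.$$

It follows that $\operatorname{dist}(\lambda_i,\Lambda_0)\ge\frac12c_0(c_0\varepsilon_i)^{1/(2\kappa-1)}$. The $\lambda_i$ are bounded, so also $\|x_{\beta_i}\|^2\le C\varepsilon_i\le C4^{-i}$. This is (25).

*Case 2: $\theta=(r-1)/\kappa$.* Put $t_i=\ell_i^{r-1}/i$ and $v_i=c+A^T\mu(t_i)$. Let $\varphi$ be a smooth function, equal to $1$ near the origin and supported in the ball of radius $1/4$. Keep the constraint of (24). For each midpoint $\beta$ of step $i\ge i_0$, subtract from the objective the bump

$$\langle v_i,x\rangle\,\varphi\big(x/\ell_i,(\alpha-\beta)/\ell_i\big).$$

Its Hessian in $x$ is $O(t_i/\ell_i)=O(1/i)$, so (i) holds for large $i_0$. Furthermore,

$$f'_x(0,\beta_i)=c-v_i=-A^T\mu(t_i).$$

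Thus $x_{\beta_i}=0$, and $\lambda_i=\mu(t_i)$ is a multiplier. Now (23) gives (25). ∎

**Corollary 5.1.** *Let $S$ be semialgebraic and $r\ge2$. The following are equivalent:*

(a) *in every $C^r$ family, for $\alpha$ outside a thin set, (1) holds at all regular stationary points satisfying (7);*

(b) *in every $C^r$ family, for almost every $\alpha$, the relative variation (2) is bounded at all such points;*

(c) $r\ge2\kappa(S)-1$.

*For $r=2$, these hold if and only if $S$ is polyhedral.*

**Proof.** By Lemma 2.1(ii), either $\kappa=1$ or $\kappa\ge2$. In both cases (c) is equivalent to $\theta(r,\kappa)=1$. So (c) implies (a) by Theorem 4.1(i), and (b) implies (c) by Theorem 5.1. Clearly (a) implies (b). The last statement follows from Lemma 2.1(ii). ∎

Suppose that (7) is weakened to quadratic growth, and $x_\beta$ is taken to be a minimizer on $B$. Theorems 4.1(ii) and 5.1 then show that $r\ge2\kappa$ is sufficient and $r\ge2\kappa-1$ is necessary. We do not determine the threshold in this range for a general cone. For semidefinite programming it can be found exactly.

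**Corollary 5.2.** *Let $S=\mathbb S^q_+$, $q\ge2$, and let the data be of class $C^r$ with $r=2^q-1$. Then, for $\alpha$ outside a thin set, (1) holds at every regular stationary point with quadratic growth on a ball $B$, for the minimizers $x_\beta$ of $(P_\beta)$ on $B$ and all their multipliers. For each $r$ with $2\le r<2^q-1$, this conclusion can fail on a set of positive measure.*

**Proof.** The last statement follows from Example 2.1 and Theorem 5.1.

For the first, let $q'$ be the dimension of the kernel of the matrix $\bar g=g(\bar x,\alpha)$. The face $\mathcal F=\{Y\in\mathbb S^q_+:\langle Y,\bar g\rangle=0\}$ is a copy of $\mathbb S^{q'}_+$. Writing $Y$ in block form, one sees that

$$\operatorname{dist}(Y,\mathcal F)\le C|\langle Y,\bar g\rangle|^{1/2}$$

for $Y$ in a bounded subset of $\mathbb S^q_+$. So in the proof of Lemma 2.1(iii) we may first move $\mu$ into $\mathcal F$, at a cost $O(\operatorname{res}_j(\lambda))$, and then apply Sturm's theorem within $\mathcal F$.

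Let $\rho$ be the largest rank of the matrix part of a multiplier. We obtain an error bound of order $2^{q'-\rho}$ if $\rho\ge1$, and of order $1$ if $\rho=0$. Unless $q'=q$ and $\rho=1$, this order $k$ is at most $2^{q-2}$. Then $r\ge2k$, and Theorem 4.1(ii) applies.

Suppose that $q'=q$ and $\rho=1$. The convex set $L\cap\mathbb S^q_+$ of matrix parts of the multipliers then lies on a ray. If it had two points, it would contain the whole ray, contrary to compactness. Since $h'_x$ is onto, the multiplier $\lambda$ is therefore unique. Also $G(\bar x,\alpha)=0$. Each direction $d$ in (7) thus satisfies $Ad\in K$, and $\langle c,d\rangle=-\langle\lambda,Ad\rangle\ge0$ forces $\langle c,d\rangle=0$. Lemma 3.1 with $y(t)=tAd$ gives (7). Theorem 4.1(i) now applies with $k=2^{q-1}$ and $\theta=1$. ∎

We close with three remarks on the hypotheses. In the first two, $A$ and $c$ are those of Example 2.1 and $k=2^{q-1}$. By (6), $\langle c+\sigma e_q,x\rangle\ge0$ whenever $\sigma\ge0$ and $-Ax\in\mathbb S^q_+$.

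**Remark 5.1.** The order $r/(2k)$ in Theorem 4.1(ii) cannot be raised in general. Consider the following problem in $(x,\sigma,z)$, over the cone $\mathbb S^q_+\times\mathbb R^3_+$:

$$\begin{cases}\text{minimize }\ z+\langle c+\sigma e_q,x\rangle+\frac12\|x\|^2,\\ \text{subject to }\ -Ax\in\mathbb S^q_+,\quad\sigma\ge0,\quad -z\le\sigma^2-w(\alpha)\le z.\end{cases}$$

Here $w\ge0$ is a sum of scalar bumps of heights $\varepsilon_i=\ell_i^r/i$ in the gaps of $E$. The minimizer $(0,\sqrt w,0)$ is regular. It has quadratic growth because $z\ge(\sigma-\sqrt w)^2$. For $\alpha\in E$, the multiplier system splits into that of Example 2.1 and a polyhedral one, so it has an error bound of order $k$. By (6), at $\beta_i$ there is a multiplier at distance at least $\varepsilon_i^{1/(2k)}=2^{-i(r/(2k)+o(1))}$ from the multipliers at $\alpha$.

**Remark 5.2.** Without any growth hypothesis, (2) can be unbounded at every parameter, even for polynomial data. Take $q=3$ and minimize $\langle c+\sigma^2e_3,x\rangle+\frac12\|x\|^2$ over $(x,\sigma)$, subject to $-Ax\in\mathbb S^3_+$. The problem does not depend on the parameter. Every point $(0,\sigma)$ is a regular minimizer, with multiplier $Y(|\sigma|^{1/2})$. For the minimizers $(0,\beta-\alpha)$, the ratio (2) is at least $\frac12|\beta-\alpha|^{-1/2}$.

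**Remark 5.3.** For general convex cones even $C^\infty$ data are not enough. Let $S^*$ be the cone over a plane convex body which coincides near the origin with $\{(u,v):v\ge e^{-1/u^2}\}$, and let $L$ be its tangent line there. Then $\psi_L(t)\ge(\log(1/t))^{-1/2}$ for small $t$. The construction in Case 2 of Theorem 5.1, with $t_i=e^{-i^2}$, gives a strongly convex $C^\infty$ family with $\operatorname{dist}(\lambda_i,\Lambda_0)\ge1/i$. In this family the multipliers satisfy no Hölder estimate at any point of $E$.
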